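# How Many Measurements Does a Test of Equality in Distribution for Unknown Functions Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luedtke, Carone and van der Laan proposed a test of whether two unknown regression functions of a random covariate have the same distribution. Its guarantees require accurate estimates of both functions. We instead allow units to be measured repeatedly, assume nothing about the functions, and determine how a total of $n$ measurements should be spent. For outcomes in $[0,1]^d$, the smallest detectable Wasserstein distance is $n^{-\beta}$ up to logarithmic factors. The exponent is $\min\{1/4,\,3/(2d+6)\}$ under equal replication, $(3d+4)/\{2(d+2)^2\}$ for the best allocation fixed in advance, and $\min\{1/2,\,3/(2d+2)\}$ for the best sequential allocation. The optimal tests use weighted $U$-statistics and control type I error in finite samples. The lower bounds hold for every design in each class.

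**Keywords:** equality in distribution, repeated measurements, sequential design, minimax separation, Wasserstein distance.

## 1 Introduction

Two treatments may act differently on each individual and still produce the same distribution of mean responses in the population. Detecting a departure from this equality is hard, because mean responses are never observed. With one outcome per individual, they must be learned from covariates. When individuals can be measured several times, the investigator can avoid that step, but must choose between measuring many individuals roughly and a few precisely.

To state the problem, let $W$ be a covariate, $A$ a binary treatment and $Y\in[0,1]^d$ an outcome. Set
$$R_0(w)\triangleq E(Y\mid A=1,W=w),\qquad S_0(w)\triangleq E(Y\mid A=0,W=w).$$
We wish to test
$$\mathscr H_0:\ R_0(W)\overset{d}{=}S_0(W).$$
This is Example 2 of Luedtke et al. (2019), with the vector outcomes of their concluding section. Their test uses one outcome from each of $n$ units. Even in a randomized trial, their sufficient conditions require estimators of $R_0$ and $S_0$ with $L^4$ error $o_P(n^{-1/4})$. We keep the total of $n$ outcomes, let the investigator allocate them, and ask what can be detected when $R_0$ and $S_0$ are arbitrary.

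**Example 1:** *Comparing two randomized algorithms.* Here $W$ is a task and $Y$ indicates success. The null says that success probabilities are distributed across tasks in the same way for both algorithms.

**Example 2:** *Repeated crossover trials.* Here $W$ describes a patient, $Y$ records efficacy and toxicity, and there are no period or carryover effects. The null says that both treatments give the same joint distribution of patient-level benefit and harm.

**Example 3:** *Stochastic simulators.* Here $W$ is a scenario and $Y$ is a vector of outputs from one of two simulators.

We show that the smallest detectable Wasserstein distance is $n^{-\beta}$, up to logarithms, with the following exponents.

| Design | $\beta$ | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|---|
| Balanced | $\min\{\frac14,\frac{3}{2d+6}\}$ | $1/4$ | $1/4$ | $1/4$ | $3/14$ |
| One-stage | $\frac{3d+4}{2(d+2)^2}$ | $7/18$ | $5/16$ | $13/50$ | $2/9$ |
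| Sequential | $\min\{\frac12,\frac{3}{2d+2}\}$ | $1/2$ | $1/2$ | $3/8$ | $3/10$ |

*Table 1. Minimax separation exponents.*

The closest earlier results concern scalar outcomes. Tian et al. (2017) and Vinayak et al. (2019) estimate a distribution of binomial means under equal replication. Kania et al. (2025) test its fit to a known law. Optimizing their bounds over the number of replicates gives the exponent $1/4$, so that entry of Table 1 is essentially theirs. The preprint *Replication Counts* (2027) shows that unequal replication improves the estimation rate from $(n\log n)^{-1/4}$ to $n^{-1/3}$. Lee and Valiant (2021) and Wang et al. (2022) study adaptive replication for particular functionals.

*Replication Counts* also cites a manuscript, *A round hierarchy for testing populations of coins*, which we have not been able to consult. Its title indicates that it studies the value of adaptivity for scalar testing, and any overlap at $d=1$ should be credited to it. Our contribution is the solution of the two-sample problem in every dimension.

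When the two laws are sampled without noise, Do Ba et al. (2011) reduce Wasserstein testing to discrete two-sample tests at several scales, obtaining the exponent $3/(2d)$ for large $d$. We combine that reduction with multilevel telescoping (Giles, 2008) and adaptive inner sampling (Giles and Haji-Ali, 2019). Our weights adapt the flattening method of Diakonikolas and Kane (2016); see also Bhattacharya and Valiant (2015). The one-stage exponent comes from learning these weights from a larger and more coarsely measured sample.

For the lower bounds, we start from the heavy and light cells of Batu et al. (2000) and Chan et al. (2014), together with moment matching (Wu and Yang, 2020). We add two ingredients. Random cubature rules hide the heavy cells from coarse measurements, and a relabeling argument bounds the information in a precise measurement, however it was selected.

Section 2 states the main result and reduces the problem to discrete ones. Section 3 constructs the tests, and Section 4 gives their power and optimality. Section 5 returns to the examples and Section 6 concludes. Proofs are in the Appendix.

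## 2 The Wasserstein discrepancy under replication

### 2.1 Definitions and main result

The investigator sees independent and identically distributed covariates $W_1,\dots,W_n$. An *item* is a pair $(i,a)$ consisting of a unit and a treatment. Measuring it returns a conditionally independent draw from the law of $Y$ given $A=a$ and $W=W_i$. The law of $W$ and the conditional laws of $Y$ are unrestricted.

A design makes at most $n$ measurements and may use the covariates and external randomization. We distinguish three classes.

- A *sequential* design may also use all earlier outcomes.
- A *one-stage* design fixes its allocation before seeing any outcome.
- A *balanced* design is a one-stage design in which all measured items receive the same nonrandom number of measurements.

Let $\nu_1$ and $\nu_0$ be the laws of $R_0(W)$ and $S_0(W)$. Their Wasserstein distance is
$$\mathcal W(\nu_0,\nu_1)\triangleq\sup_f\int f\,d(\nu_1-\nu_0),$$
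where $f$ ranges over functions that are 1-Lipschitz in the Euclidean norm. Fix $\alpha\in(0,1/2)$. For a class of designs, let $\epsilon_n$ be the infimum of all $\epsilon$ for which some design and test have level $\alpha$ over all of $\mathscr H_0$ and power at least $1-\alpha$ whenever $\mathcal W(\nu_0,\nu_1)\ge\epsilon$.

Throughout, $\lambda\triangleq\log n$, positive constants $c,C$ depend only on $(d,\alpha)$, and $n$ exceeds such a constant. We write $x\lessapprox y$ for $x\le C\lambda^Cy$.

**Theorem 1 (Minimax separation).** *For every $d\ge1$ and each of the three classes of designs, $n^{-\beta}\lessapprox\epsilon_n\lessapprox n^{-\beta}$, with $\beta$ as in Table 1.*

### 2.2 Multiscale representation

To obtain a *fresh item*, take an unused unit and choose $A$ by a fair coin. Put $\sigma\triangleq2A-1$ and $X\triangleq AR_0(W)+(1-A)S_0(W)$.

A *reading* of the item uses $d$ measurements. Its $j$th coordinate is a Bernoulli draw whose success probability is the $j$th coordinate of the $j$th measurement. Given $(W,A)$, a reading has independent Bernoulli coordinates with mean $X$. This removes any difference between the noise laws of the two treatments.

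Let $\mathcal G_k\triangleq2^{-k}\mathbb Z^d\cap[0,1]^d$ and $Z_0\triangleq0$. For $k\ge1$, let $Z_k$ be the average of $4^k$ new readings, rounded to the nearest point of $\mathcal G_k$. Measuring an item *to level $k$* means obtaining $Z_1,\dots,Z_k$, which takes at most $2d\,4^k$ measurements.

The item's *symbol* at level $\ell$ is $V\triangleq(Z_\ell,Z_{\ell-1})$, provided that
$$\|Z_i-Z_\ell\|_\infty\le\lambda2^{-i}\quad\text{for all }i\le\ell. \tag{1}$$
If (1) fails, the item has no symbol. Define
$$p(v)\triangleq\Pr(V=v),\qquad \Delta(v)\triangleq E[\sigma1\{V=v\}],\qquad \gamma_\ell\triangleq\sum_v|\Delta(v)|.$$

**Lemma 1 (Reduction to symbols).** *Under $\mathscr H_0$, $\sigma$ is independent of $(Z_k)_{k\ge0}$. In general, if $2^L\le n$, then*
$$\mathcal W(\nu_0,\nu_1)\le C\Big(2^{-L}+\lambda\sum_{\ell=1}^L2^{-\ell}\gamma_\ell\Big).$$

**Remark 1.** The squared Gaussian maximum mean discrepancy $\Psi$ used by Luedtke et al. satisfies $\Psi^{1/2}\le\sqrt2\,\mathcal W$, because the Gaussian feature map is $\sqrt2$-Lipschitz. Our power guarantees therefore also apply to alternatives separated in $\Psi^{1/2}$. The lower bounds concern $\mathcal W$ only. $\square$

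## 3 Proposed tests: construction and behavior under the null

### 3.1 Probes

Our tests combine elementary tests called *probes*. A probe is specified by a level $\ell$, a set $Q\subset\mathcal G_\ell$, a pilot level $1\le k\le\ell$, and sample sizes $U\ge2$ and $U'\ge1$. Write $h\triangleq2^{-\ell}$ and
$$\mathcal V_Q\triangleq\{(z,z')\in Q\times\mathcal G_{\ell-1}:\|z-z'\|_\infty\le2\lambda h\}.$$
Each $z$ occurs in $\lessapprox1$ such pairs, so $|\mathcal V_Q|\lessapprox|Q|$.

Measure $U'$ fresh *pilot* items to level $k$. A pilot item *covers* $v=(z,z')\in\mathcal V_Q$ if $\|Z_i-z\|_\infty\le\lambda2^{-i}$ for all $i\le k$. Let $w(v)$ be one plus the number of pilot items covering $v$.

Measure $U$ further fresh items to level $\ell$, and for these set
$$\Gamma_{ij}\triangleq\sigma_i\sigma_j\sum_{v\in\mathcal V_Q}\frac{1\{V_i=V_j=v\}}{w(v)}.$$
With $u\triangleq\log(n^2/\alpha)$, the probe rejects if
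$$\sum_{i<j}\Gamma_{ij}>e\,u\Big(\sum_{i<j}\Gamma_{ij}^2\Big)^{1/2}. \tag{2}$$

An item is dropped as soon as some $Z_i$ is farther than $\lambda2^{-i}$ from $Q$ in the maximum norm. Such an item can neither have nor cover a symbol in $\mathcal V_Q$, so dropping it leaves (2) unchanged. If $Q=\mathcal G_\ell$, nothing is dropped and the probe needs only one stage.

### 3.2 The three designs

Take $\beta$ from Table 1, put $L\triangleq\lceil\beta\log_2n\rceil$, and let $c$ be a sufficiently small constant. Each test rejects if any of its probes does.

**Balanced design.** Measure every item used to level $L$. For each $1\le\ell\le L$, run $\lceil\lambda\rceil$ probes with
$$Q=\mathcal G_\ell,\quad k=\ell,\quad U=\lfloor cn4^{-L}/\lambda^2\rfloor,\quad U'=\min(U,h^{-d}).$$

**One-stage design.** Let $k_0$ be the largest integer with $2^{k_0(d+2)}\le cn/\lambda^2$. For each $1\le\ell\le L$, run $\lceil\lambda\rceil$ probes with
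$$Q=\mathcal G_\ell,\quad k=\min(\ell,k_0),\quad U=\lfloor cnh^2/\lambda^2\rfloor,\quad U'=2^{kd}.$$

**Sequential design.** If $d=1$, append a zero coordinate to $Y$. We may thus assume $d\ge2$ and $\beta=3/(2d+2)$. At level $\ell$, partition $\mathcal G_\ell$ into *pieces* using a grid of cubes of side $h^{2/d}$. Each piece has at most $Ch^{2-d}$ points.

To *draw a piece*, choose $i$ uniformly from $\{0,\dots,\ell\}$ and obtain $Z_i$ for a fresh item. Then choose uniformly among the pieces within maximum-norm distance $\lambda2^{-i}$ of $Z_i$.

For each $1\le\ell\le L$ and $0\le j\le\lceil\log_2n\rceil$, draw $\lceil2^j\lambda^2\rceil$ pieces independently. On each, run a probe with $k=\ell$ for every pair of powers of two satisfying $2\le U\le n$ and $1\le U'\le U$. Abandon any draw or probe, without rejecting, when it is about to exceed
$$b_j\triangleq cn2^{-j}/\lambda^6$$
measurements. This tradeoff between the number and size of trials is Levin's work investment strategy (see Goldreich, 2017).

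### 3.3 Inference under the null

**Theorem 2 (Validity).** *Each of the three procedures uses at most $n$ measurements and $n$ units. Under every distribution satisfying $\mathscr H_0$, it rejects with probability at most $\alpha$.*

**Remark 2.** The procedures never look at $W$, so $W$ may include unobserved characteristics of a unit. The lower bounds below nevertheless allow the design and test to use all of $W$. $\square$

## 4 Behavior under the alternative

### 4.1 Power

Let $p'(v)$ be the probability that a pilot item covers $v$. By (1), $p'(v)\ge p(v)$. For a function $f$ on symbols, write $\|f\|_Q\triangleq\sum_{v\in\mathcal V_Q}|f(v)|$.

**Lemma 2 (Power of a probe).** *A probe run to completion rejects with probability at least $0.7$ if*
$$U\|\Delta\|_Q^2> Cu\,\big(|\mathcal V_Q|+U'\|p'\|_Q\big)\big(\|p\|_Q/U'\big)^{1/2}. \tag{3}$$

**Theorem 3 (Uniform consistency).** *There is a constant $C_0$ such that the power of each procedure tends to one uniformly over distributions with $\mathcal W(\nu_0,\nu_1)\ge\lambda^{C_0}n^{-\beta}$.*

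### 4.2 Optimality

**Theorem 4 (Lower bounds).** *There is a constant $C_1$ with the following property. Uniformly over designs in a given class and over tests, the maximal type I error plus the maximal type II error over $\{\mathcal W(\nu_0,\nu_1)\ge\lambda^{-C_1}n^{-\beta}\}$ is at least $1-o(1)$. This holds even if $W$ is uniform on $[0,1]$ and $Y$ has conditionally independent binary coordinates.*

Theorems 2–4 give Theorem 1.

Informally, the least favorable laws differ only at a small scale $h$, within a diffuse component. To see the difference, one must find two items in the same cell of side $h$ and measure each about $h^{-2}$ times. The laws also share about $B$ atoms, which cause most such coincidences. A coincidence comes from the diffuse component with probability about $Bh^d$, and so carries information about $(Bh^d)^2$.

A one-stage design cannot locate the atoms once $B\approx n^{d/(d+2)}$. It sees about $(nh^2)^2/B$ coincidences, for total information $n^2Bh^{2d+4}$. Against a sequential design we take $B\approx n$. Such a design can examine at most $nh^2$ coincidences, for total information $n^3h^{2d+2}$. Setting these totals equal to one gives the exponents.

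## 5 Illustrations

Logarithmic factors are omitted in this section.

**Example 1 (Continued).** Detecting a distance $\epsilon$ takes $\epsilon^{-4}$ runs with equal replication, $\epsilon^{-18/7}$ with the best advance allocation, and $\epsilon^{-2}$ sequentially. At its finest level, the one-stage test runs $n^{2/9}$ tasks $n^{7/9}$ times each. Its weights come from $n^{1/3}$ tasks run $n^{2/3}$ times each.

**Example 2 (Continued).** The three budgets are $\epsilon^{-4}$, $\epsilon^{-16/5}$ and $\epsilon^{-2}$. A sequential trial can therefore compare the entire joint distributions of benefit and harm at the rate for comparing two means. By Theorem 4, two is the largest dimension in which this is possible.

**Example 3 (Continued).** For $d\ge2$, the sequential budget is $\epsilon^{-2(d+1)/3}$. For large $d$, this matches the sample size of Do Ba et al. (2011) for noiseless observations in dimension $d+1$.

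## 6 Concluding remarks

With replication, equality in distribution can be tested without assumptions on the regression functions. In every dimension, unequal replication improves the exponent, and sequential allocation improves it again. Three questions remain open here.

1. Our upper and lower bounds differ by logarithmic factors. We have not optimized these or studied the procedures numerically.
2. We have not determined the exponents for a fixed number of stages greater than one.
3. If $R_0$ and $S_0$ are smooth, units with similar covariates act as approximate replicates. It would be useful to know when replication then improves on sampling each unit once.

## Appendix: proofs

### Proofs for Section 2

**Proof of Lemma 1.** Given $(\sigma,X)$, the law of $(Z_k)$ depends only on $X$. Under $\mathscr H_0$, $X$ is independent of $\sigma$. This proves the first claim.

Hoeffding's inequality and the rounding error give
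$$\Pr\big(\|Z_k-X\|_\infty>\lambda2^{-k}/2\big)\le2d\,e^{-(\lambda-1)^2/2}.$$
Thus (1) fails with probability at most $n^{-2}$ for each $\ell\le L$. Also $E\|Z_L-X\|_2\le\sqrt d\,2^{-L}$. For 1-Lipschitz $f$, since $E[\sigma f(Z_0)]=0$,
$$\int f\,d(\nu_1-\nu_0)=2E[\sigma f(X)]\le2\sqrt d\,2^{-L}+2\sum_{\ell=1}^LE\big[\sigma\{f(Z_\ell)-f(Z_{\ell-1})\}\big].$$
When (1) holds, the difference in braces is a function of the symbol and is bounded by $2\sqrt d\,\lambda2^{-\ell}$. The $\ell$th expectation is therefore at most $2\sqrt d\,\lambda2^{-\ell}\gamma_\ell+\sqrt d\,n^{-2}$. Summing completes the proof. $\square$

### Proofs for Section 3

**Proof of Theorem 2.** The first two designs run $O(\lambda^2)$ probes, each costing $O(cn/\lambda^2)$. The sequential design has $O(\lambda^2)$ pairs $(\ell,j)$. Each pair involves $O(2^j\lambda^4)$ draws and probes, each costing at most $b_j$. In all cases the total is at most $n$ when $c$ is small. A unit is needed only if it is measured, so $n$ units suffice.

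Consider a probe run to completion under $\mathscr H_0$. Condition on $Q$, the weights and the symbols. By Lemma 1, the $\sigma_i$ are independent fair signs. Bonami's inequality states that a polynomial $T$ of degree two in such signs satisfies $\|T\|_u\le(u-1)\|T\|_2$ for $u\ge2$ (O'Donnell, 2014, Chapter 9). For $T=\sum_{i<j}\Gamma_{ij}$ we have $\|T\|_2^2=\sum_{i<j}\Gamma_{ij}^2$. By Markov's inequality, (2) has probability at most $e^{-u}=\alpha/n^2$.

Abandoning a probe can only remove a rejection. There are at most $n^2$ probes, so a union bound finishes the proof. $\square$

### Proofs for Section 4.1

**Proof of Lemma 2.** Condition on $w$. With sums over $\mathcal V_Q$, put
$$\theta\triangleq E\Gamma_{12}=\sum\Delta^2/w,\qquad \chi^2\triangleq E\Gamma_{12}^2=\sum p^2/w^2.$$
The conditional mean of $\Gamma_{12}$ given the first item has second moment $\sum p\Delta^2/w^2$. This is at most $\chi\theta$, because $p/w\le\chi$. For $T=\sum_{i<j}\Gamma_{ij}$, it follows that
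$$ET=\binom U2\theta,\qquad \operatorname{Var}T\le U^2\chi^2+U^3\chi\theta,\qquad E\sum_{i<j}\Gamma_{ij}^2\le U^2\chi^2.$$
By Chebyshev's and Markov's inequalities, (2) has conditional probability at least $0.9$ whenever $U\theta\ge C'u\chi$, for a large absolute constant $C'$.

Now $w(v)-1$ is binomial with parameters $U'$ and $p'(v)\ge p(v)$. Hence $Ew(v)^{-2}\le Ew(v)^{-1}\le1/\{U'p(v)\}$, and
$$E\chi^2\le\|p\|_Q/U',\qquad E\|w\|_Q=|\mathcal V_Q|+U'\|p'\|_Q.$$
With probability at least $0.8$, both $\chi^2$ and $\|w\|_Q$ are at most ten times these bounds. Cauchy–Schwarz gives $\theta\ge\|\Delta\|_Q^2/\|w\|_Q$. On that event, (3) therefore implies $U\theta\ge C'u\chi$. $\square$

**Proof of Theorem 3.** Put $\Theta\triangleq\lambda^{C_0}$. No constant implicit in $\lessapprox$ below depends on $C_0$. By Lemma 1, some level $\ell\le L$ satisfies, with $\gamma\triangleq\gamma_\ell$,
$$h\gamma\gtrapprox\Theta n^{-\beta},\qquad n^{-\beta}/2\le h\le1. \tag{4}$$
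For each design we find probes at this level for which the ratio of the two sides of (3) is $\gtrapprox\Theta^2$. Then (3) holds once $C_0$ is large enough.

*Balanced design.* Here $U\gtrapprox n^{1-2\beta}$, $\|p\|_Q\le1$, $\|p'\|_Q\lessapprox1$ and $|\mathcal V_Q|\lessapprox h^{-d}$. Multiply (3) by $h^2$. Its left side is then $\gtrapprox\Theta^2n^{1-4\beta}$, and its right side is
$$\lessapprox h^{2-d}n^{\beta-1/2}+h^{2-d/2}.$$
Each term is monotone in $h$, so it suffices to check the endpoints in (4). At $h=1$, both terms are at most $n^{1-4\beta}$, because $\beta\le1/4$. At $h=n^{-\beta}/2$, both are $O(n^{1-4\beta})$, because $\beta\le3/(2d+6)\le2/d$.

*One-stage design.* A pilot item covers $\lessapprox(2^{-k}/h)^d$ symbols, so $U'\|p'\|_Q\lessapprox h^{-d}$. The left side of (3) is $\gtrapprox\Theta^2n^{1-2\beta}$. The right side is
$$\lessapprox h^{-d}2^{-kd/2}\lessapprox n^{\beta d/2}+n^{\beta d-d/(2d+4)}.$$
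For $\beta=(3d+4)/\{2(d+2)^2\}$, the second exponent equals $1-2\beta$. The first is smaller, because $\beta<2/(d+4)$.

In both designs, the $\lceil\lambda\rceil$ independent probes at level $\ell$ give power at least $1-0.3^{\lambda}$.

*Sequential design.* Let $g(Q)>0$ be the probability that a draw returns $Q$. Let $s_i(Q)$ be the probability that $Z_i$ is within $\lambda2^{-i}$ of $Q$. Since $d\ge2$, the number of pieces within this distance of any point is
$$\lessapprox1+2^{-id}h^{-2}\le2\cdot4^{-i}h^{-2}.$$
Therefore
$$4^is_i(Q)\lessapprox h^{-2}g(Q),\qquad 0\le i\le\ell. \tag{5}$$
The expected cost of an item in a probe on $Q$ is at most $d\sum_{i=1}^\ell4^is_{i-1}(Q)\lessapprox h^{-2}g(Q)$. A pilot item covers $\lessapprox1$ symbols, and covers none unless $Z_\ell$ is within $\lambda h$ of $Q$. Thus (5) also gives
$$\|\Delta\|_Q\le\|p\|_Q\le\|p'\|_Q\lessapprox g(Q).$$

Set $\xi(Q)\triangleq\|\Delta\|_Q/g(Q)$. For a drawn piece, $E\xi=\gamma$ and $\xi\lessapprox1$. In particular, $\xi<n\gamma$ by (4). Splitting the range of $\xi$ dyadically gives
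$$\gamma\le\frac\gamma2+\sum_{j=0}^{\lceil\log_2n\rceil}2^j\gamma\Pr(\xi\ge2^{j-1}\gamma).$$
Hence some $j$ in this range satisfies
$$\Pr(\xi\ge2^{j-1}\gamma)\ge2^{-j}/(C\lambda). \tag{6}$$

Fix this $j$ and a piece $Q$ with $\xi(Q)\ge2^{j-1}\gamma$, and write $g=g(Q)$. Then $2^{-j}\gtrapprox\gamma\ge\gamma^2$, so
$$b_jh^2\gtrapprox n(h\gamma)^2\gtrapprox\Theta^2.$$
For large $C_0$, draws at this $(\ell,j)$ are therefore never abandoned.

Let $U$ be the largest power of two for which $2U$ items have expected cost at most $b_j/10$. Then $2\le U\le n$ and $Ug\gtrapprox n2^{-j}h^2$. Let $U'$ be the largest power of two not exceeding $\min(U,h^{2-d}/g)$. Then $|\mathcal V_Q|+U'\|p'\|_Q\lessapprox h^{2-d}$.

Divide (3) by $g$. Its left side is $Ug\,\xi(Q)^2\gtrapprox2^j\Theta^2n^{1-2\beta}$. Its right side is
$$\lessapprox h^{2-d}(U'g)^{-1/2}\lessapprox2^{j/2}n^{-1/2}h^{1-d}+h^{1-d/2}\lessapprox2^{j/2}n^{1-2\beta}.$$
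The last step uses (4) and
$$\beta(d-1)-\tfrac12=1-2\beta=\frac{d-2}{d+1},\qquad \beta\Big(\frac d2-1\Big)=\frac34\cdot\frac{d-2}{d+1}.$$
Thus (3) holds. By Markov's inequality, the probe is abandoned with probability at most $0.1$, so it rejects with probability at least $0.6$. By (6), the $\lceil2^j\lambda^2\rceil$ independent draws give power at least $1-e^{-\lambda/C}$. $\square$

### Proofs for Section 4.2

We give four lemmas before proving Theorem 4. They concern the following *Gaussian model*. The $2n$ items have independent latent values $X_{i,a}\sim\mu_a$ in $[0,1]^d$, and there are no covariates. A measurement returns the latent value plus independent $N(0,I_d)$ noise.

The first lemma makes the covariates uninformative by a fine random partition, as in distribution-free hardness arguments such as that of Shah and Peters (2020). Let $\Phi$ be the standard normal distribution function.

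**Lemma A.1.** *Take two finitely supported priors on $(\mu_0,\mu_1)$, one with $\mu_0=\mu_1$ and one with $\mathcal W(\mu_0,\mu_1)\ge\epsilon$. Suppose that, for every design in a class, the two resulting laws of the Gaussian data are within $\eta$ in total variation. Then, in the setting of Theorem 4, the errors at separation $\Phi'(1)\epsilon$ sum to at least $1-\eta-2/n$ for that class.*

**Proof.** Let $F_a$ map the uniform law on $[0,1)$ to $\mu_a$. Put $G\triangleq n^3$, draw independent uniform shifts $\upsilon_{a,j}$, and define
$$X_a(w)\triangleq F_a\big((Gw+\upsilon_{a,\lfloor Gw\rfloor})\bmod1\big).$$
For every value of the shifts, $X_a(W)\sim\mu_a$. Let $Y$ indicate which coordinates of $X_A(W)+N(0,I_d)$ are positive. The regression functions are then $\Phi(X_a(w))$, with $\Phi$ applied coordinatewise. Their laws are equal under the first prior. Under the second they are at least $\Phi'(1)\epsilon$ apart, because $\Phi'\ge\Phi'(1)$ on $[0,1]$.

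With probability at least $1-1/n$, the integers $\lfloor GW_i\rfloor$ are distinct. Given such covariates and $(\mu_0,\mu_1)$, averaging over the shifts makes the $X_a(W_i)$ independent with laws $\mu_a$. The covariates then act only as external randomization, and the outcomes are functions of Gaussian measurements. The claim follows because the two errors sum to at least one minus the total variation distance between the mixtures. $\square$

Put $K\triangleq\lceil\lambda\rceil$ and $\zeta\triangleq(\sum_{j>K}d^j/j!)^{1/2}$, so that $n\zeta\to0$. The next lemma is a standard moment-matching bound.

**Lemma A.2.** *Let $\rho,\rho'$ be laws on a cube of side $s$ with equal moments up to total degree $K$. If $t\le s^{-2}$, the laws of $t$ measurements of one item under $\rho$ and $\rho'$ are within $\zeta$ in total variation.*

**Proof.** Translate the cube to $[0,s]^d$. The likelihood ratios of latent values $x$ and $y$ relative to $0$ have inner product $e^{t\langle x,y\rangle}$. The squared $L^2$ distance between the two mixture likelihood ratios is thus the following sum over multi-indices:
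$$\sum_{k}\frac{t^{|k|}}{k!}\Big(\int x^k\,d(\rho-\rho')\Big)^2\le\sum_{|k|>K}\frac{(ts^2)^{|k|}}{k!}\le\zeta^2.\qquad\square$$

**The priors.** Let $m$ divide $N$. Partition $[0,1)^d$ into *blocks* of side $1/m$, and each block into $D\triangleq(N/m)^d$ *bins* of side $1/N$. Identify a bin with its lower corner $z$.

Let $\rho_z^+$ and $\rho_z^-$ be the laws of $z+Je_1/\{(K+2)N\}$, where $J\sim\mathrm{Bin}(K+1,1/2)$ is conditioned to be even or odd, respectively. Their moments agree up to degree $K$, because $\sum_j(-1)^j\binom{K+1}jj^k=0$ for $k\le K$.

Consider the probability vectors on the bins of a block whose moments up to degree $K$ equal those of the uniform vector. They form a polytope defined by nonnegativity and $q\triangleq\binom{K+d}d$ equations, so each vertex has at most $q$ nonzero entries. Writing the uniform vector as a mixture of vertices gives a random vertex $H$ with $EH_z=1/D$.

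Call a bin *good* if $\Pr(H_z>0)\le2q/D$, and extend this definition to all blocks by translation. At least half of the bins are good, because $\sum_z\Pr(H_z>0)\le q$. For a good bin, Hölder's inequality gives
$$EH_z^k\ge\frac{(EH_z)^k}{\Pr(H_z>0)^{k-1}}\ge D^{-1}(2q)^{1-k}. \tag{7}$$

Attach $K$ independent copies of $H$ to every block, and an independent fair sign $\tau_z$ to every bin. Given these, $\mu_a$ is the law of the following draw.

1. Choose a block uniformly.
2. Choose a *label*: $0$ with probability $1/2$, and each of $1,\dots,K$ with probability $1/(2K)$.
3. Choose a bin $z$ in the block, uniformly for label $0$ and from the corresponding copy of $H$ otherwise.
4. Choose a *parity* in $\{+,-\}$. Under the null prior it is an independent fair sign. The same holds under the alternative, except that it equals $(2a-1)\tau_z$ when the label is $0$ and $z$ is good.
5. Draw the latent value from $\rho_z^\pm$ according to the parity.

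Under the null prior, $\mu_0=\mu_1$. Under the alternative,
$$\mu_1-\mu_0=\frac1{2N^d}\sum_{z\text{ good}}\tau_z(\rho_z^+-\rho_z^-).$$
The $\rho_z^\pm$ have disjoint supports in a lattice of spacing $1/\{(K+2)N\}$. The total variation distance is thus at least $1/4$, and
$$\mathcal W(\mu_0,\mu_1)\ge\frac1{4(K+2)N}. \tag{8}$$

Fix a set $I$ of at most $m^d$ items. Let $\mathcal B$ be the event that no block contains more than $K$ of them. A union bound gives $\Pr(\mathcal B^c)\le m^d/(K+1)!$. Call an item of $I$ *twinned* if it has label $0$ and shares a good bin with another item of $I$ of label $0$. Put
$$\kappa\triangleq8K^2q/D\lessapprox(m/N)^d.$$

**Lemma A.3.** *Suppose $\kappa\le1$. Under the alternative prior, condition on the bins and parities of all items in $I$, in any configuration belonging to $\mathcal B$. Then each item is twinned with conditional probability at most $\kappa$.*

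**Proof.** Given the blocks, the joint probability of labels, bins and parities is a product of two kinds of factors.

- Each block and positive label contributes $E\prod_i\{H_{z_i}/(4K)\}$, with the product over the items having that block and label.
- Each bin containing $k$ items of label $0$ contributes $(2D)^{-k}\omega$. Here $\omega\le1$ is the probability of their parities, and $\omega=1$ if $k=0$.

Fix the bins, the parities and an item. Take a labeling under which that item is twinned, and let $k\ge2$ be the number of items of label $0$ in its bin. Its block has at most $K$ items, so some positive label is unused there. Give these $k$ items the smallest unused positive label.

This replaces the factor $(2D)^{-k}\omega$ by $(4K)^{-k}EH_z^k$ and changes nothing else. By (7), the old probability divided by the new one is at most
$$(2K/D)^kD(2q)^{k-1}=2K(4Kq/D)^{k-1}\le\kappa.$$
The relabeling is injective: to undo it, reset to $0$ the labels of all items sharing the fixed item's block and new label. Summing over labelings proves the claim. $\square$

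**Lemma A.4.** *Suppose $\kappa\le1$ and $m^d\le Cn$. Consider a design and a set $I$ of at most $m^d$ items, fixed before any measurement, such that no item outside $I$ is measured more than $m^2$ times. The total variation distance between the laws of the data under the two priors is at most*
$$o(1)+(\kappa^2n/N^2)^{1/2}.$$
*For a one-stage design, it is also at most $o(1)+(\kappa n^2/N^{d+4})^{1/2}$. The $o(1)$ terms do not depend on the design.*

**Proof.** Consider a reduced experiment that reveals the bins of all items in $I$, and then answers up to $M\triangleq\lfloor n/N^2\rfloor$ successive requests for their parities. We first show that it can simulate the Gaussian experiment.

Given its block, a latent value has moments up to degree $K$ that do not depend on the treatment, the hypothesis, the copies of $H$ or the signs $\tau_z$. Indeed, for a polynomial $f$ of degree at most $K$, the integrals $\int f\,d\rho_z^+$ and $\int f\,d\rho_z^-$ equal the same polynomial in $z$ of degree at most $K$. Every copy of $H$ averages this polynomial as the uniform vector does. By Lemma A.2, the first $m^2$ measurements of an item outside $I$ can therefore be drawn from a fixed law, with total variation error at most $\zeta$.

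For an item of $I$ in bin $z$, draw the first $N^2$ measurements as though its parity were $+$. If the design asks for more, request the parity. Then continue from the conditional law of further measurements given the bin, that parity and the measurements already drawn. Given the bin and parity, Lemma A.2 bounds the error for the whole sequence by $\zeta$. At most $M$ requests are needed, and the total simulation error under either prior is at most $2n\zeta=o(1)$.

It remains to bound the distance in the reduced experiment. Condition on all auxiliary randomization. The bins have the same law under both priors, and $\Pr(\mathcal B^c)=o(1)$. Under the null, the parities are independent fair signs given the bins.

Now work under the alternative. Let $E_r$ be the event that the $r$th requested item has label $0$ and shares a good bin with an earlier requested item of label $0$. Take $E_r$ to be empty if there is no $r$th request. Let $\pi_r$ be its probability given the bins and the earlier answers. By Lemma A.3 and the tower property, $\pi_r\le\kappa$ on $\mathcal B$.

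Given the labels, the bins and the earlier answers, the $r$th answer is fair outside $E_r$. Its mean given only the bins and earlier answers is thus at most $\pi_r$ in absolute value. A sign with mean $x$ has Kullback–Leibler divergence at most $x^2$ from a fair sign. By the chain rule, the divergence of the alternative from the null, conditional on $\mathcal B$, is at most
$$\sum_{r\le M}E(\pi_r^2\mid\mathcal B)\le\kappa\sum_{r\le M}\Pr(E_r\mid\mathcal B)\le\kappa^2M. \tag{9}$$

For a one-stage design, the requested items are fixed in advance. Two given items both have label $0$ and share a bin with probability $1/(4N^d)$. The middle expression in (9) is then at most $\kappa M^2/N^d$. Pinsker's inequality gives both claims. $\square$

**Proof of Theorem 4.** We first record a parametric bound. Suppose that measurements are confined to at most $U$ items chosen in advance. Compare $\mu_0=\mu_1$ uniform on $\{0,e_1\}$ with the alternative that changes the weights of $\mu_1$ to $1/2\pm1/(\lambda\sqrt U)$. Even if the latent values of these items are revealed, the total variation distance is $O(1/\lambda)$. Separation $1/(\lambda\sqrt U)$ is therefore undetectable.

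Whenever we use Lemma A.4 below, we will have $m\le Cn^\beta$ and $m^d\le Cn$. We take $N$ to be the smallest multiple of $m$ that is at least $\Theta n^\beta$, where $\Theta$ is a sufficiently large power of $\lambda$. Then $\kappa\le1$, and the separation in (8) is at least $n^{-\beta}/(C\lambda\Theta)$. By Lemma A.1, it suffices to show that the bound in Lemma A.4 tends to zero.

*Sequential designs.* For $d\le2$, use the parametric bound with $U=2n$. For $d\ge3$, let $I$ contain all $2n$ items and take $m=\lceil(2n)^{1/d}\rceil$. Then
$$\kappa^2n/N^2\lessapprox n^3/N^{2d+2}\le\Theta^{-(2d+2)}.$$

*One-stage designs.* Condition on the allocation and take $m=\lceil n^{1/(d+2)}\rceil$. Let $I$ contain the items measured more than $m^2$ times, so that $|I|\le n/m^2\le m^d$. Since $2+d/(d+2)=\beta(2d+4)$,
$$\kappa n^2/N^{d+4}\lessapprox n^{2+d/(d+2)}/N^{2d+4}\le\Theta^{-(2d+4)}.$$

*Balanced designs.* We treat each value $t$ of the common number of measurements separately. If $t\le n^{2\beta}$, use a single bin $z$ of side $1/\lceil n^\beta\rceil$ and compare $(\mu_0,\mu_1)=(\rho_z^+,\rho_z^+)$ with $(\rho_z^+,\rho_z^-)$. The separation is $\gtrapprox n^{-\beta}$, and Lemma A.2 bounds the total variation distance by $n\zeta=o(1)$.

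If $t>n^{2\beta}$, fewer than $n^{1-2\beta}$ items are measured. For $d\le3$ we have $\beta=1/4$, and the parametric bound suffices. For $d\ge4$, let $I$ contain the measured items and take $m=\lceil n^{1/(d+3)}\rceil$. Then $|I|\le n^{d/(d+3)}\le m^d$. Since $2+d/(d+3)=\beta(2d+4)$,
$$\kappa n^2/N^{d+4}\lessapprox n^{2+d/(d+3)}/N^{2d+4}\le\Theta^{-(2d+4)}.\qquad\square$$
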